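# The effect of the ordering on two-stage multisplitting methods for Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage multisplitting methods with $p$ inner point Gauss–Seidel sweeps are considered for Stieltjes matrices. It is asked how much a renumbering of the variables can change $1-\rho$, where $\rho$ is the spectral radius of the iteration matrix. Without overlap, every ordering is shown to give the same value as $2p$ inner Jacobi steps, up to a factor $\min\{4/3,\,1+c_0/p\}$, where $c_0$ is an absolute constant. The bound is uniform in the matrix, its order, and the partition, and the order $1/p$ cannot be improved. With overlap and arbitrary nonnegative weights, the worst-case factor between two orderings lies between $p$ and $2p$.

**Key words.** two-stage methods, multisplittings, Gauss–Seidel method, orderings, Stieltjes matrices

**AMS(MOS) subject classifications.** 65F10, 15B48

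## 1. Introduction and preliminaries.

Szyld and Jones [12] combined the multisplittings of O'Leary and White [10] with the two-stage methods analyzed by Lanzkron, Rose, and Szyld [7]. In an experiment related to work of White [15], they ran an overlapping method with three orderings of the variables. The number of outer iterations ranged from 509 to 551 with one inner iteration, and varied by at most one with 8 or 16 inner iterations.

For a fixed problem the ordering must eventually become irrelevant, since the inner iterations have the same limit in every ordering. This argument gives no information while the inner iterations are far from convergence. We ask whether the effect of the ordering has a bound that depends on the number of inner iterations alone and tends to one.

A Stieltjes matrix is a real symmetric positive definite matrix with nonpositive off-diagonal entries. Inequalities such as $T\ge0$ are entrywise, $\preceq$ is the semidefinite order, and $\rho(T)$ is the spectral radius. We use the standard facts on nonnegative matrices and regular splittings in [14].

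DEFINITION 1.1. Let $A$ be an $n\times n$ Stieltjes matrix, and let $S_1,\dots,S_K$ cover $\{1,\dots,n\}$. Let $D_k\ge0$ be diagonal and vanish outside $S_k$, with $\sum_kD_k=I$. Let $\sigma$ be an ordering of the $n$ variables. In one outer iteration for $Ax=b$, processor $k$ starts from the current iterate and performs $p$ point Gauss–Seidel sweeps over $S_k$ in the order $\sigma$, with the other variables frozen. The results are multiplied by the $D_k$ and added. The iteration matrix is denoted by $T_p^\sigma$.

This is a two-stage multisplitting, and $\rho(T_p^\sigma)<1$ by [12, Thm. 2.3]. Consider the ratio

$$\frac{1-\rho(T_p^{\sigma})}{1-\rho(T_p^{\sigma'})}. \tag{1}$$

For slowly convergent problems it is, to first order, the ratio of the asymptotic rates of convergence. Let $\kappa_p$ be the supremum of (1) over all Stieltjes matrices of all orders, all partitions into disjoint sets $S_k$, and all pairs of orderings. Let $\kappa_p^{\rm ov}$ be the supremum when overlap and arbitrary weights are allowed. We prove that

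$$1+\frac1{289p}\le\kappa_p\le\Big(\min\Big\{\frac43,\ 1+\frac{c_0}p\Big\}\Big)^2,\qquad\quad p\le\kappa_p^{\rm ov}\le2p,$$

where $c_0$ is an absolute constant. Thus the answer is yes without overlap, and no with overlap.

The closest earlier result known to us is due to Kahan [6] and Varga [13]; see also [14, Chap. 4]. If $A$ is a Stieltjes matrix whose Jacobi matrix has spectral radius $\mu$, then in every ordering its Gauss–Seidel matrix $H$ satisfies

$$\mu^2\le\rho(H)\le\mu/(2-\mu). \tag{2}$$

This settles the case $K=1$, where $T_p^\sigma=H^p$. With several blocks, $T_p^\sigma$ contains a coupling term that need not commute with $H$, and (2) no longer determines its spectral radius. The comparison results in [7] and [12] vary $p$ and keep the splittings fixed, as does the asymptotic analysis of Frommer and Szyld [4]. Orderings for positive semidefinite matrices without sign conditions are studied by Oswald and Zhou [11], for the one-stage method.

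Throughout, $C$ denotes a positive absolute constant whose value may change from line to line. A symmetric diagonal scaling does not affect the spectral radii, so we assume that $A$ has unit diagonal.

## 2. Walks and a comparison lemma.

In this section and the next, the sets $S_k$ are disjoint. We number the variables according to $\sigma$ and drop the superscript. Let $A=M-N$ be the block Jacobi splitting, and write

$$M=I-J,\qquad J=L+U,\qquad U=L^T,$$

with $L$ strictly lower triangular. The matrices $J$ and $N$ are symmetric and nonnegative, and $\rho(J)<1$. Put

$$H=(I-L)^{-1}U,\qquad V_k=H^k(I-L)^{-1},\qquad W_p=\sum_{k=0}^{p-1}V_k=(I-H^p)M^{-1}.$$

Then $T_p=H^p+W_pN=I-W_pA$.

We compare this method with the one that uses $2p$ inner point Jacobi steps. Its iteration matrix is

$$\hat T=J^{2p}+\hat WN=I-\hat WA,\qquad \hat W=\sum_{\ell=0}^{2p-1}J^\ell=(I-J^{2p})M^{-1}.$$

We write $\rho=\rho(T_p)$ and $\hat\rho=\rho(\hat T)$. Both are less than one, and $\hat\rho$ does not depend on the ordering.

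Since $\hat W$ is positive definite, $\hat T$ has real eigenvalues, the largest being $\hat\rho$. Hence

$$\hat W\succeq(1-\hat\rho)A^{-1},\qquad A\succeq(1-\hat\rho)\hat W^{-1}. \tag{3}$$

Reversing the ordering replaces $W_p$ by $W_p^T$. Therefore $AT_pA^{-1}=(I-W_p^TA)^T$ is nonnegative. Its Perron vector gives

$$W_py=(1-\rho)A^{-1}y\quad\text{for some }y\ge0,\ y\ne0. \tag{4}$$

A walk $\gamma=(i_0,\dots,i_\ell)$, $\ell\ge0$, in the graph of $J$ has weight $w(\gamma)=\prod_kJ_{i_{k-1}i_k}$. Let $d$ be the number of its steps that use an entry of $U$, and put

$$d'=\ell-d,\qquad s=d-d'.$$

Expanding $(I-L)^{-1}$ shows that $(V_k)_{ij}$ is the total weight of the walks from $i$ to $j$ with $d=k$. See Greenberg and Vanderbei [5] for probabilistic interpretations of the Gauss–Seidel method.

Reversing a walk preserves its weight and interchanges $d$ and $d'$. If $\theta>\rho(H)$, then $\sum_\gamma w(\gamma)\theta^{-d}$ is finite. By reversal and the arithmetic–geometric mean inequality, so is $\sum_\gamma w(\gamma)\theta^{-\ell/2}$. This recovers the lower bound in (2), and since $T_p\ge H^p\ge0$,

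$$\rho(J)^{2p}\le\rho(H)^p\le\rho. \tag{5}$$

For $\lambda>\rho$ we can therefore define

$$F(\lambda)=(\lambda I-H^p)^{-1}W_p=\sum_{k\ge0}\lambda^{-1-\lfloor k/p\rfloor}V_k,$$

$$\hat F(\lambda)=(\lambda I-J^{2p})^{-1}\hat W=\sum_{\ell\ge0}\lambda^{-1-\lfloor \ell/2p\rfloor}J^\ell.$$

The proof of the next lemma uses Jensen's inequality in the manner of Friedland and Karlin [3].

LEMMA 2.1. *Let $\rho<\lambda\le\lambda'$. Suppose that $y^TF(\lambda)z\ge x^T\hat F(\lambda')x$ for all positive vectors $y,z$, where $x_i=\sqrt{y_iz_i}$. Then $\hat\rho<\lambda'$.*

*Proof.* Write $F=F(\lambda)$ and $\hat F=\hat F(\lambda')$. The splitting $\lambda I-T_p=(\lambda I-H^p)-W_pN$ is regular and $(\lambda I-T_p)^{-1}\ge0$, so $\rho(FN)<1$. In the same way, $\rho(\hat FN)<1$ implies $(\lambda'I-\hat T)^{-1}\ge0$, that is, $\hat\rho<\lambda'$. It suffices to prove that $\rho(\hat FN)\le\rho(FN)$.

Adding the same positive number to all entries of $F$, $\hat F$, and $N$ preserves the hypothesis, by the Cauchy–Schwarz inequality. By continuity we may thus assume that the three matrices are positive.

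Let $FNu=\alpha u$ and $\hat FN\hat u=\hat\alpha\hat u$ with $u,\hat u>0$. Put $v=Nu$, $\hat v=N\hat u$, and $\pi_i=\hat u_i\hat v_i$, normalized so that $\sum_i\pi_i=1$. Take $y_i=\pi_i/u_i$ and $z=v$. Then $y^TFz=\alpha$, and $x_i=\hat v_ie^{f_i}$ with

$$2f_i=\log(v_i/\hat v_i)-\log(u_i/\hat u_i).$$

The ratio $v_i/\hat v_i$ is the average of the $u_j/\hat u_j$ with weights $N_{ij}\hat u_j/\hat v_i$. Concavity of the logarithm and symmetry of $N$ give $\sum_i\pi_if_i\ge0$.

The numbers $\hat v_i\hat F_{ij}\hat v_j/\hat\alpha$ form a probability distribution with both marginals equal to $\pi$. By Jensen's inequality,

$$\alpha\ge x^T\hat Fx\ge\hat\alpha\exp\Big(2\sum_i\pi_if_i\Big)\ge\hat\alpha.\qquad\square$$

## 3. A comparison of orderings without overlap.

The following is the main result of the paper.

THEOREM 3.1. *There is an absolute constant $c_0$ such that, for every Stieltjes matrix, every partition into disjoint blocks, every ordering, and every $p\ge1$,*

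$$\frac1{\beta_p}\le\frac{1-\rho(T_p)}{1-\rho(\hat T)}\le\beta_p,\qquad\text{where}\quad\beta_p=\min\Big\{\frac43,\ 1+\frac{c_0}p\Big\}.$$

*In particular, $\kappa_p\le\beta_p^2$.*

We prove the bound $4/3$ in §3.1. In §§3.2 and 3.3 we prove, respectively,

$$1-\rho\ge(1-C/p)(1-\hat\rho), \tag{6}$$

$$1-\hat\rho\ge(1-C/p)(1-\rho). \tag{7}$$

The theorem follows with $c_0=2C$, using (6) and (7) for $p\ge2C$ and the bound $4/3$ for smaller $p$.

### 3.1. A bound for all $p$.

If $k=\lfloor\ell/2p\rfloor$, then $\lfloor d/p\rfloor+\lfloor d'/p\rfloor\ge\max\{0,2k-1\}$. Hence

$$1+\tfrac12\big(\lfloor d/p\rfloor+\lfloor d'/p\rfloor\big)\ge\tfrac34(1+k).$$

Let $\rho<\lambda<1$. In $y^TF(\lambda)z$, average each walk with its reversal and apply the arithmetic–geometric mean inequality. This gives the hypothesis of Lemma 2.1 with $\lambda'=\lambda^{3/4}$. Letting $\lambda\downarrow\rho$, we obtain $\hat\rho\le\rho^{3/4}$, and so $1-\hat\rho\ge\frac34(1-\rho)$.

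For the other direction, take $y$ from (4), and put $x=A^{-1}y\ge0$ and $z=Mx=y+Nx\ge0$. Then $x^TAx=(1-\rho)x^TW_p^{-1}x$. Since $H^mM^{-1}=\sum_{k\ge m}V_k$,

$$x^TW_p^{-1}x=z^T(I-H^p)^{-1}M^{-1}z=\sum_\gamma z_{i_0}w(\gamma)z_{i_\ell}\big(1+\lfloor d/p\rfloor\big).$$

We bound $\lfloor d/p\rfloor$ by $d/p$, which reversal allows us to replace by $\ell/2p$. Thus

$$x^TW_p^{-1}x\le\sum_\ell\Big(1+\frac\ell{2p}\Big)z^TJ^\ell z=x^T\Big(M+\frac J{2p}\Big)x.$$

We claim that $M+J/2p\preceq\frac43\hat W^{-1}$. This is clear for the nonpositive eigenvalues of $J$. For an eigenvalue $\mu=e^{-v/2p}$ with $v>0$,

$$(1-\mu^{2p})\Big(1+\frac{\mu}{2p(1-\mu)}\Big)\le(1-e^{-v})\Big(1+\frac1v\Big)\le\frac43.$$

The last inequality is equivalent to $(1-v/3)e^v\le1+v$. It holds because the power series gives $(1-v/3)e^v\le1+2v/3+v^2/6-v^4/72$, and $v/2-v^3/24\le1$.

With (3), the claim gives $1-\rho\ge\frac34(1-\hat\rho)$.

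### 3.2. An upper bound for the spectral radius.

We need estimates for the Hermitian and skew-Hermitian parts of $V_k$, and in §3.3 we need them for complex $U$. The contour argument is the usual one for operators satisfying Ritt's resolvent condition; see Nevanlinna [9].

LEMMA 3.2. *Let $U$ be a complex matrix with $|v^*Uv|<\frac12v^*v$ for all $v\ne0$, and let $L=U^*$. Define $J,M,H,V_k,W_k$ as in §2. Let $V_k^0,W_k^0$ be the matrices obtained when $L$ and $U$ are both replaced by $J/2$. Then $M$ is positive definite, and for every $k\ge1$ and every vector $x$, with $q=x^*(M+I/k)^{-1}x$,*

$$|\operatorname{Re}x^*V_kx-x^*V_k^0x|\le Ck^{-2}q, \tag{8}$$

$$|\operatorname{Re}x^*W_kx-x^*W_k^0x|\le Ck^{-1}q, \tag{9}$$

$$|\operatorname{Im}x^*(V_{k+1}-V_k)x|\le Ck^{-5/2}q. \tag{10}$$

*Proof.* For a unit vector $v$, put $\omega=v^*Uv$, $\alpha=v^*Mv=1-2\operatorname{Re}\omega>0$, and $\eta=\omega/(1-\bar\omega)$. Every eigenvalue of $H$ is such a number $\eta$. We have

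$$|1-\eta|=\frac{\alpha}{|1-\omega|},\qquad 1-|\eta|^2=\frac{\alpha}{|1-\omega|^2},\qquad\frac{|1-\eta|}{1-|\eta|}=|1-\omega|+|\omega|\le2.$$

The function $f(\zeta)=|1-\zeta|+3|\zeta|-3$ is convex with Lipschitz constant 4. It satisfies $f(1)=0$ and $f(\eta)\le-|1-\eta|/2$. The convex curve $\Gamma=\{f=1/k\}$ therefore encloses $1$ and the spectrum of $H$.

For $\zeta\in\Gamma$, put $r=|1-\zeta|$. Then $r\ge1/(4k)$ and $|\zeta|^k\le e^{(1-kr)/3}$. By convexity, the part of $\Gamma$ within distance $r$ of $1$ has length at most $2\pi r$. Summing over annuli of width $1/k$ gives

$$\int_\Gamma|\zeta|^kr^\theta\,|d\zeta|\le Ck^{-\theta-1},\qquad0\le\theta\le2. \tag{11}$$

Let $P_+=\zeta(I-L)-U$ and $\Lambda=M+rI$. The Lipschitz bound gives $|\zeta-\eta|\ge|1-\eta|/8$, whence $r\le9|\zeta-\eta|$. Since $|v^*P_+v|=|1-\omega|\,|\zeta-\eta|$, we get $\alpha+r\le26|v^*P_+v|$. Therefore

$$\|\Lambda^{1/2}P_+^{-1}\Lambda^{1/2}\|_2\le26.$$

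The same bound holds for $P_-$, obtained by interchanging $L$ and $U$, and for $P_0$, obtained by replacing both by $J/2$.

We have $P_\pm=P_0\mp G$ with $G=\frac12(1-\zeta)(U-L)$. As $|\operatorname{Im}\omega|^2\le\alpha/2$,

$$|v^*Gv|\le r\sqrt{\alpha/2}\le\sqrt r\,(\alpha+r).$$

The matrix $\Lambda^{-1/2}G\Lambda^{-1/2}$ is normal, so its norm is at most $\sqrt r$. Now use the identities

$$P_+^{-1}-P_-^{-1}=2P_+^{-1}GP_-^{-1},$$

$$P_+^{-1}+P_-^{-1}-2P_0^{-1}=P_0^{-1}G(P_+^{-1}+P_-^{-1})GP_0^{-1}.$$

Since $x^*\Lambda^{-1}x\le4q$, the quadratic forms of these two matrices at $x$ are bounded in modulus by $C\sqrt r\,q$ and $Crq$, respectively.

Finally,

$$V_k=\frac1{2\pi\mathrm i}\int_\Gamma\zeta^kP_+^{-1}d\zeta,\qquad W_k=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\zeta^k}{\zeta-1}P_+^{-1}d\zeta,$$

and $V_{k+1}-V_k$ is obtained with the factor $\zeta^k(\zeta-1)$. The formula for $W_k$ uses that $(\zeta-1)^{-1}P_+^{-1}$ is analytic outside $\Gamma$ and is $O(|\zeta|^{-2})$ at infinity, so that its integral vanishes. Replacing $P_+$ by $P_-$ gives the adjoints, and replacing it by $P_0$ gives $V_k^0$ and $W_k^0$. The three estimates follow from (11). □

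The matrices $V_k^0$ and $W_k^0$ are functions of $J$. At an eigenvalue $\mu\in(-1,1)$ their values are $h^k(1+h)$ and $(1-h^k)/(1-\mu)$, where $h=\mu/(2-\mu)$. If $\mu<0$, then $|h|\le1/3$. If $\mu\ge0$, then $h-\mu^2=\mu(1-\mu)^2/(2-\mu)$, and so

$$0\le\mu-h\le1-\mu,\qquad0\le h^k-\mu^{2k}\le k\mu^k(1-\mu)^2. \tag{12}$$

*Proof of* (6). Lemma 3.2 applies to the matrix $U$ of §2, because $|v^*Uv|\le\frac12|v|^TJ|v|$. Comparing eigenvalues, with (12) and $\mu^p\le(1+p(1-\mu))^{-1}$ for $\mu\ge0$, we find

$$(M+I/p)^{-1}\preceq\tfrac32W_p^0,\qquad\hat W-W_p^0\preceq\frac Cp(M+I/p)^{-1}.$$

Together with (9), these give $y^TW_py\ge(1-C/p)\,y^T\hat Wy$ for all real $y$ when $p\ge C$. Take $y$ from (4) and use (3). For $p<C$, inequality (6) is trivial. □

### 3.3. A lower bound for the spectral radius.

A bound on the symmetric part does not bound a spectral radius from below, so we return to Lemma 2.1. The averaging in §3.1 lost a constant factor because of the rounding in $\lfloor d/p\rfloor$. We now retain the surplus in the arithmetic–geometric mean inequality and use it to absorb the main rounding error.

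Fix $\rho<\lambda<1$, and put

$$R=-\log\lambda,\qquad\delta=1-\lambda,\qquad a=4+2R,\qquad\varepsilon=p^{-1/2}.$$

Then $\delta\le R\le\delta a$. Let $\tilde U=\lambda^{-1/2p}U$ and $\tilde J=\lambda^{-1/2p}J$. By (5), $\rho(\tilde J)<1$.

Let $y,z>0$, and write $y_i=x_ie^{-g_i}$ and $z_i=x_ie^{g_i}$ with $x>0$. By homogeneity we may assume $x^T(I-\tilde J)^{-1}x=1$. Then

$$\mathbb P(\gamma)=x_{i_0}\,w(\gamma)\,\lambda^{-\ell/2p}\,x_{i_\ell}$$

is a probability distribution on walks, invariant under reversal. Define

$$t=g_{i_\ell}-g_{i_0}+\frac{Rs}{2p},\qquad\phi(v)=\lambda^{v/p-\lfloor v/p\rfloor}\quad(v\ge0).$$

Reversal changes the sign of $t$, and $\lambda\le\phi\le1$. The series for $F$ and $\hat F$ become

$$\lambda\,y^TF(\lambda)z=\mathbb E[\phi(d)e^t],\qquad\lambda\,x^T\hat F(\lambda)x=\mathbb E\,\phi(\ell/2). \tag{13}$$

We also use the abbreviations

$$\Theta=\mathbb E\Big(1+\frac\ell p\Big),\quad\Phi=\phi(d)+\phi(d'),\quad\tau=\min\{|t|,1\},\quad X=\frac{|s|}{\sqrt p},\quad Y=\frac{|s|}{\sqrt{p+\ell}}.$$

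The first lemma says that $s$ is of order $\sqrt\ell$. Estimates of this kind for reversible processes go back to Lyons and Zheng [8].

LEMMA 3.3. *$\mathbb EX^2\le\Theta$ and $\mathbb EY^6\le C\Theta$.*

*Proof.* For real $\theta$, the nonnegative matrix $Q=(e^\theta\tilde U+e^{-\theta}\tilde U^T)/\cosh\theta$ has symmetric part $\tilde J$. Hence $\rho(Q)<1$. With $v=(I-Q)^{-1}x$, the Cauchy–Schwarz inequality gives

$$(x^Tv)^2\le\big(x^T(I-\tilde J)^{-1}x\big)\big(v^T(I-\tilde J)v\big)=x^Tv.$$

Thus $\mathbb E[e^{\theta s}(\cosh\theta)^{-\ell}]=x^Tv\le1$, and consequently $\mathbb Ee^{\theta s-\theta^2\ell/2}\le1$.

Since $\ell$ has exponential tails and $|s|\le\ell$, we may differentiate twice at the maximum $\theta=0$. This gives $\mathbb Es^2\le\mathbb E\ell$.

Next we integrate over $\theta$ against the centered normal density of variance $1/p$, as in de la Peña, Klass, and Lai [2, Thm. 2.1]. The result is $\mathbb E[(1+\ell/p)^{-1/2}e^{Y^2/2}]\le1$. It remains to note that

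$$Y^6\le Ce^{Y^2/4}\le C\big[(1+\ell/p)^{-1/2}e^{Y^2/2}+(1+\ell/p)^{1/2}\big].\qquad\square$$

LEMMA 3.4. *$\mathbb E\,\phi(d)\ge\mathbb E\,\phi(\ell/2)-C\delta a^2\Theta/p$.*

*Proof.* Let $\chi$ be the $C^1$ function that equals $\lambda^{v/p}$ on $[0,p]$ and whose derivative is linear on $[p,2p]$ and zero beyond. Then $|\chi'|\le R/p$, and $\chi'$ has Lipschitz constant at most $Ra/p^2$. The difference $\phi-\chi$ vanishes on $[0,p)$ and is bounded by $3R$.

Put $\ell_0=\lfloor\ell/2\rfloor$. Since $d$ and $d'$ equal $\ell/2\pm s/2$ and have the same distribution, Lemma 3.3 gives

$$|\mathbb E\chi(d)-\mathbb E\chi(\ell_0)|\le\frac{Ra}{p^2}\,\mathbb Es^2+\frac R{2p}\le\frac{CRa\Theta}p. \tag{14}$$

We claim that

$$\sum_{k\ge p}|\mathbb P(d=k)-\mathbb P(\ell_0=k)|\le C/p. \tag{15}$$

The two probabilities are $x^TV_kx$, with $V_k$ formed from $\tilde U$, and $x^T\tilde J^{2k}(I+\tilde J)x$. By (8), replacing $V_k$ by $V_k^0$ changes the sum by at most $C/p$. For an eigenvalue $\mu$ of $\tilde J$ we have

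$$\sum_{k\ge p}\big|h^k(1+h)-\mu^{2k}(1+\mu)\big|\le\frac C{p(1-\mu^2)}.$$

Indeed, for $\mu\ge0$, (12) bounds the $k$th term by $2k\mu^k(1-\mu)^2+\mu^k(1-\mu)$, which is at most $C/(k^2(1-\mu))$. For $\mu<0$, use $|h|\le1/3$ and

$$\sum_{k\ge p}\mu^{2k}(1+\mu)\le\mu^{2p}\le\frac1{p(1-\mu^2)}.$$

Since $x^T(I-\tilde J^2)^{-1}x=\mathbb P(\ell\text{ is even})\le1$, the claim follows.

By (15), the means of $(\phi-\chi)(d)$ and $(\phi-\chi)(\ell_0)$ differ by at most $CR/p$. Combine this with (14), $\phi(\ell_0)\ge\phi(\ell/2)$, and $R\le\delta a$. □

The next lemma replaces the jumps of $\phi$ by ramps. The ramps lie to the right of the jumps, where $\phi$ is bounded below independently of $\lambda$.

LEMMA 3.5. *For each $0<\nu\le1$ there is a bounded function $\phi_\nu$ on the nonnegative integers such that*

$$\big|\mathbb E[(\phi-\phi_\nu)(d)\sin\xi t]\big|\le C\delta\nu^2\varepsilon\quad\text{for all real }\xi, \tag{16}$$

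$$|\phi_\nu(d)-\phi_\nu(d')|\le C\delta a\,\Phi\,\varepsilon\,(X+Y/\nu)\quad\text{for every walk.} \tag{17}$$

*Proof.* Let $\mathbf 1_m$ be the indicator of $[m,\infty)$, and let $q_k=\lfloor\min\{1,\nu\sqrt k\}\,p/a\rfloor$. Define

$$\phi_\nu=\phi-\delta\sum_{k\ge1}\frac1{q_k+1}\sum_{j=0}^{q_k}\big(\mathbf 1_{kp}-2\cdot\mathbf 1_{kp+j}+\mathbf 1_{kp+2j}\big).$$

The $k$th correction is bounded by $\delta$ and supported in $I_k=[kp,kp+2q_k]$. These intervals are disjoint, since $2q_k\le p/2$. On them $\phi\ge e^{-2R/a}\ge e^{-1}$. In particular,

$$|\phi_\nu-\phi|\le e\delta\phi. \tag{18}$$

To prove (16), introduce the complex matrix $U^\xi$ with entries

$$U^\xi_{ij}=\tilde U_{ij}\exp\big(\mathrm i\xi(g_j-g_i+R/2p)\big).$$

It satisfies the hypothesis of Lemma 3.2, because $|v^*U^\xi v|\le\frac12|v|^T\tilde J|v|$. Replacing $\tilde U$ and $\tilde U^T$ by $U^\xi$ and $(U^\xi)^*$ multiplies the weight of each walk by $e^{\mathrm i\xi t}$. For the matrices $M^\xi$ and $V_m^\xi$ formed from $U^\xi$, we thus have $x^T(M^\xi)^{-1}x=\mathbb E\cos\xi t\le1$.

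Put $c_m=\mathbb E[\mathbf 1_m(d)\sin\xi t]$ for $m\ge1$. Then $c_m-c_{m+1}=\operatorname{Im}x^TV_m^\xi x$, and (10) gives $|c_m-2c_{m+1}+c_{m+2}|\le Cm^{-5/2}$. Hence

$$|c_m-2c_{m+j}+c_{m+2j}|\le Cj^2m^{-5/2}.$$

The left-hand side of (16) is therefore at most

$$C\delta\sum_{k\ge1}\nu^2kp^2(kp)^{-5/2}\le C\delta\nu^2\varepsilon.$$

To prove (17), observe that for $m\ge1$,

$$\phi(m)-\phi(m-1)=-(1-\lambda^{1/p})\phi(m-1)+\begin{cases}\delta,&p\mid m,\\0,&\text{otherwise}.\end{cases}$$

In $\phi_\nu$, the jump $\delta$ at $kp$ is replaced by increments of modulus at most $2\delta/(q_k+1)$, located in $I_k$. For $m\in I_k$ we have $m+p\le3kp$ and $\phi(m)\ge e^{-1}$. It follows that, for all $m\ge1$,

$$|\phi_\nu(m)-\phi_\nu(m-1)|\le C\delta a\max\{\phi(m-1),\phi(m)\}\Big(\frac1p+\frac1{\nu\sqrt{p(m+p)}}\Big). \tag{19}$$

We may assume $d>d'$. Suppose first that $s\le p/a$. Then $\phi\le e\Phi$ on $[d',d]$. Indeed, either $\phi$ is decreasing on this interval, or $d$ lies within $p/a$ to the right of a multiple of $p$, in which case $\phi(d)\ge e^{-1}$. Summing (19) and using

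$$\sum_{d'<m\le d}(m+p)^{-1/2}\le2\big(\sqrt{d+p}-\sqrt{d'+p}\big)\le2Y,$$

we obtain (17).

Suppose now that $s>p/a$. Since $\lambda\le\phi\le1$, we have $|\phi(d)-\phi(d')|\le\delta\Phi$. By (18), the left-hand side of (17) is at most $C\delta\Phi\le C\delta a\Phi s/p$. □

LEMMA 3.6. *$\big|\mathbb E[\phi(d)\,a\sin(t/a)]\big|\le\frac1{16}\mathbb E[\Phi\tau^2]+C\delta a^{18}\Theta/p$.*

*Proof.* Choose $m\ge1$ so that the numbers $\varepsilon_j=2^{j-m}a$, $0\le j\le m$, satisfy $\varepsilon/2<\varepsilon_0\le\varepsilon$. Write $a\sin(t/a)=\sum_{j=0}^m\psi_j(t)$, where $\psi_0(t)=\varepsilon_0\sin(t/\varepsilon_0)$ and, for $j\ge1$,

$$\psi_j(t)=\varepsilon_j\sin\frac t{\varepsilon_j}-\varepsilon_{j-1}\sin\frac t{\varepsilon_{j-1}}=\varepsilon_j\sin\frac t{\varepsilon_j}\Big(1-\cos\frac t{\varepsilon_j}\Big).$$

In the $j$th term we replace $\phi$ by $\phi_{\nu_j}$, with $\nu_j=2^{-2j/3}$. By (16), the total error is at most

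$$C\delta\varepsilon\sum_j\varepsilon_j\nu_j^2\le C\delta\varepsilon^2\sum_j2^{-j/3}\le C\delta/p.$$

As $\psi_j$ is odd, reversal gives

$$\mathbb E[\phi_{\nu_j}(d)\psi_j(t)]=\tfrac12\mathbb E\big[(\phi_{\nu_j}(d)-\phi_{\nu_j}(d'))\psi_j(t)\big].$$

We have $|\psi_0|\le\varepsilon$. For $j\ge1$, since $\varepsilon_j\le a$, we have $|\psi_j|\le2\varepsilon_j(\min\{1,a\tau/\varepsilon_j\})^3$. Put $Z=\tau/\varepsilon$. Summing geometric series on either side of $\varepsilon_j=a\tau$ yields

$$\sum_j|\psi_j|\le C\varepsilon(1+aZ),\qquad\sum_j|\psi_j|/\nu_j\le C\varepsilon\big(1+(aZ)^{5/3}\big).$$

By (17) and $Y\le X$,

$$\sum_j\big|\mathbb E[\phi_{\nu_j}(d)\psi_j(t)]\big|\le\delta\varepsilon^2\,\mathbb E\big[\Phi\cdot Ca^3(X+XZ+YZ^{5/3})\big].$$

Young's inequality, with exponents $(2,2)$ and $(6,6/5)$, bounds the factor multiplying $\Phi$ by $Z^2/16+Ca^{18}(1+X^2+Y^6)$. Now use $\delta\varepsilon^2Z^2\le\tau^2$, $\Phi\le2$, and Lemma 3.3. □

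*Proof of* (7). We first check that, for $\alpha,\beta\in[\lambda,1]$ and real $t$,

$$\alpha e^t+\beta e^{-t}\ge\alpha+\beta+(\alpha-\beta)\,a\sin(t/a)+\tfrac18(\alpha+\beta)\tau^2. \tag{20}$$

If $|t|>a$, the left-hand side exceeds $\lambda e^a=e^{4+R}$, and the right-hand side is less than $a+3=7+2R$.

For $|t|\le a$, it suffices to show that $f(t)=e^t-1-a\sin(t/a)\ge\tau^2/8$. This is clear for $t\ge0$. The derivative of $v\mapsto f(-v)$ is $\cos(v/a)-e^{-v}$. It is at least $v/4$ on $[0,1]$ and at least $\cos1-e^{-1}>0$ on $[1,a]$. This proves (20).

Take $\alpha=\phi(d)$ and $\beta=\phi(d')$ in (20), and take expectations. By reversal,

$$\mathbb E[\phi(d)e^t]\ge\mathbb E\,\phi(d)+\mathbb E[\phi(d)\,a\sin(t/a)]+\tfrac1{16}\mathbb E[\Phi\tau^2].$$

Lemmas 3.4 and 3.6 and (13) now give, with an absolute constant $C_1$,

$$\lambda\,y^TF(\lambda)z\ge\lambda\,x^T\hat F(\lambda)x-C_1\delta a^{18}\Theta/p. \tag{21}$$

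It remains to absorb the error by increasing the argument of $\hat F$. We may assume $\hat\rho>\rho$. Choose $\lambda=(\rho+\hat\rho)/2$, and put $\Delta=(\hat\rho-\rho)/2$. By (5), $J^{2p}\preceq\rho I$, so that $\hat\rho I-J^{2p}\preceq2(\lambda I-J^{2p})$. All the following matrices are functions of $J$, and hence

$$\hat F(\lambda)-\hat F(\hat\rho)=\Delta(\lambda I-J^{2p})^{-1}(\hat\rho I-J^{2p})^{-1}\hat W\succeq\frac\Delta2(\lambda I-J^{2p})^{-2}\hat W.$$

With $k=1+\lfloor\ell/2p\rfloor$, differentiating the series for $\hat F$ shows that

$$\lambda^2x^T(\lambda I-J^{2p})^{-2}\hat Wx=\mathbb E[k\,\phi(\ell/2)].$$

By the spectral theorem, $\mathbb P(\ell=2m)=x^T\tilde J^{2m}x$ is nonincreasing in $m$ and is at least $\mathbb P(\ell=2m+1)$. On each period $(k-1)p\le m<kp$, the sequence $\phi(m)$ is decreasing, with average at least $\delta/R\ge1/a$. Chebyshev's sum inequality, applied on each period, gives

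$$\mathbb E[k\,\phi(\ell/2)]\ge\frac{\mathbb Ek}{2a}\ge\frac\Theta{6a}.$$

Therefore

$$\lambda\,x^T\hat F(\lambda)x\ge\lambda\,x^T\hat F(\hat\rho)x+\frac{\Delta\Theta}{12\lambda a}. \tag{22}$$

Suppose that $\Delta\ge12C_1\lambda a^{19}\delta/p$. This condition does not involve $y$ or $z$, so (21) and (22) give the hypothesis of Lemma 2.1 with $\lambda'=\hat\rho$. The conclusion $\hat\rho<\hat\rho$ is absurd. Hence $\Delta<12C_1\lambda a^{19}\delta/p$.

The factor $\lambda a^{19}=e^{-R}(4+2R)^{19}$ is bounded, and $\delta\le1-\rho$. Thus $\hat\rho-\rho\le C(1-\rho)/p$, which is (7). □

This completes the proof of Theorem 3.1.

### 3.4. Sharpness.

The order $1/p$ is already attained with one block of size four.

PROPOSITION 3.7. *$\kappa_p\ge1+1/(289p)$ for every $p\ge1$.*

*Proof.* Let $K=1$, and let $J$ be $\mu/2$ times the adjacency matrix of the cycle $1,2,3,4$, where $\mu^2=1-1/(2p)$. In the red–black ordering $1,3,2,4$ we have $\rho(T_p)=\mu^{2p}\ge1/2$. In the natural ordering,

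$$\det(\zeta I-H)=\zeta\Big[\zeta^2(\zeta-\mu^2)-\frac{\mu^4}{16}(1-\zeta)^2\Big].$$

There is a root $\zeta\in(\mu^2,1)$, and it satisfies

$$(1-\zeta)^2/64\le\zeta-\mu^2\le(1-\zeta)/16.$$

The upper bound gives $1-\zeta\ge8/(17p)$. The lower bound then gives $\zeta-\mu^2\ge1/(289p^2)$, so that $\zeta^p-\mu^{2p}\ge1/(578p)$. Since $1-\zeta^p\le1/2$, the ratio (1) is at least $1+1/(289p)$. □

By continuity, weakly coupled copies of this matrix give irreducible examples with any number of blocks and nearly the same ratio.

Symmetry cannot be dropped from Theorem 3.1. Let $K=1$ and $A=I-\mu\Pi$, with $\Pi$ a cyclic permutation matrix of order $n$. The cyclic ordering and its reverse give the values $\mu^n$ and $\mu^{n/(n-1)}$ for $\rho(H)$. For every $p$, the ratio (1) tends to $n-1$ as $\mu\uparrow1$.

## 4. Orderings with overlap.

With overlap, the values passed to the next outer iteration may come from different processors, and the ordering determines which of them are used. In the worst case its effect then grows with $p$.

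THEOREM 4.1. *For every $p\ge1$, $\ p\le\kappa_p^{\rm ov}\le2p$.*

*Proof.* We take $b=0$ throughout. Let $\mu=\rho(I-A)$. For the upper bound it suffices to show that, in every ordering,

$$\mu^{2p}\le\rho(T_p^\sigma)\le\mu. \tag{23}$$

Given $\mu<\mu'<1$, choose $v>0$ with $(I-A)v\le\mu'v$. Starting from $v$, all local iterates are at most $v$, and every relaxed component is at most $\mu'v_i$. Hence $T_p^\sigma v\le\mu'v$, which proves the second inequality in (23).

Now let $v\ge0$ be a Perron vector of the Gauss–Seidel matrix of the whole of $A$ in the ordering $\sigma$. Its eigenvalue $\theta$ satisfies $\mu^2\le\theta<1$ by (2). The global Gauss–Seidel iterates starting from $v$ never exceed $v$. By induction over single relaxations they are bounded above by each processor's iterates, whose frozen components remain at $v_i$. Hence $T_p^\sigma v\ge\theta^pv$, and (23) follows.

For the lower bound, take a star with center $0$ and leaves $1,\dots,m$, where $m\ge2$. Let $a_{0i}=-\sqrt{\beta/m}$ with $0<\beta<1$. After rescaling $x_0$, the relaxations read

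$$x_0\leftarrow\frac1m\sum_{i=1}^mx_i,\qquad x_i\leftarrow\beta x_0.$$

Let $S_0$ contain all the variables, and let $S_i=\{0,i\}$. With $\eta=1-\beta^p$, take

$$D_0=\operatorname{diag}(1,\eta,\dots,\eta),\qquad D_i=(1-\eta)e_ie_i^T.$$

Whether the center is numbered first or last, the iteration matrix is nonnegative and commutes with permutations of the leaves. Its spectral radius is therefore attained on vectors whose leaf components have a common value $u$.

If the center is last, the new value of $x_0$ is $\beta^px_0$. The coefficient of $u$ in the new value of $u$ is at most $1-\eta=\beta^p$, because processor $0$ does not use $u$. The spectral radius is $\beta^p$.

If the center is first, the old value of $x_0$ is never used. The spectral radius is $\eta\beta^p+(1-\eta)u_p$, where $u_0=1$ and $u_{k+1}=\beta(u_k+m-1)/m$. This sequence decreases to $\beta(m-1)/(m-\beta)$, so $1-u_p\le m(1-\beta)/(m-1)$.

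The ratio (1) is thus at least

$$\frac{1-\beta^p}{(1-\beta^p)^2+m(1-\beta)/(m-1)},$$

which tends to $p(m-1)/m$ as $\beta\uparrow1$. Let $m\to\infty$. □

The overlap in this example is extreme. However, uniform decay also fails with two processors, equal weights, and the orderings compared in [12], namely, overlap first and overlap last.

Take $n=3$, $S_1=\{1,2\}$, and $S_2=\{2,3\}$, with weights $1/2$ on the second variable. Let $a_{12}=-\mu$, $0<\mu<1$, and $a_{13}=a_{23}=0$. With the overlap first, the spectral radius is $\mu^{2p}$. With the overlap last, it is the Perron root $\theta$ of

$$\begin{pmatrix}0&\mu^{2p-1}\\ \mu/2&\mu^{2p}/2\end{pmatrix}.$$

Hence $\mu^{2p}=2\theta^2/(1+\theta)$, and the ratio (1) equals $(1+2\theta)/(1+\theta)$. For every $p$ it tends to $3/2$ as $\mu\uparrow1$. A small negative $a_{23}$ makes the matrix irreducible and changes the ratio arbitrarily little.

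## 5. Concluding remarks.

For Stieltjes matrices and disjoint blocks, $p$ inner Gauss–Seidel sweeps in any ordering give the same value of $1-\rho$ as $2p$ inner Jacobi steps, up to a factor $1+O(1/p)$. No consistent ordering is required, and the inner iterations need not be close to convergence. In this setting the ordering can be chosen for memory access or for parallelism within a block, as in hybrid Gauss–Seidel implementations [1], with a bounded loss in $1-\rho$. We have not computed $c_0$, and the value that our proof would give is very large. For small $p$, the informative bound is $4/3$.

Theorem 3.1 does not cover the overlapping experiment in [12], and §4 shows that no bound tending to one can cover all overlapping methods. A uniform explanation of that experiment would need a further hypothesis on the matrix, the overlap, or the weights.
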